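\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\C}{\bm{C}}
\newcommand{\N}{\bm{N}}
\newcommand{\W}{\bm{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\irr}{\operatorname{irr}}
\newcommand{\md}{\operatorname{md}}
\newcommand{\eps}{\varepsilon}

\title{Regularity based clustering with few clusters in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

The known algorithms that find a regular partition with $k$ clusters, whenever one exists, need time at least exponential in $k$. We give one whose running time is polynomial, with an exponent that does not depend on $k$. Suppose that a rectangular array has $k$ row- and $k$ column-clusters with bounded densities and total irregularity $\eps$. The algorithm finds at most as many clusters with irregularity $O(\eps^{1/6}\sqrt{\ln 2k})$, apart from a rounding error which is $O(\sqrt{k/\bar d})$ for a graph of average degree $\bar d$. No spectral gap, separation, or balancing condition is assumed. For simple graphs this yields small Szemer\'edi partitions, and in quasi-polynomial time the dependence of the error on $k$ can be removed. The clusters are refined by small multiplicative tilts, and we prove that they stay nearly coarser than the unknown regular partition. In contrast, the minimum $k$-way discrepancy, which looks only at the worst cluster pair, is NP-hard to approximate within $2^{(\ln k)^{1-\gamma}}$ for every $\gamma>0$.

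\noindent
\textbf{Keywords}: regular partition, multiway discrepancy, cut norm, fractional partition, $k$-median, hardness of approximation.

\noindent
\textit{MSC2020}: 05C85, 05C50, 62H30, 68Q17.

\section{Introduction}

Szemer\'edi's lemma~\cite{Sz} divides every graph into a bounded number of clusters so that most cluster pairs look random. It was made algorithmic in~\cite{ADLRY}, later with singular values~\cite{FK}, and for general degree distributions in~\cite{ACHKRS}. These algorithms refine a partition until it becomes regular. Their guarantee on the number of clusters is a tower of twos, which is unavoidable in the worst case~\cite{Gowers,FL}. Polynomially many clusters can be found in special classes, such as graphs of bounded VC-dimension and stable graphs~\cite{FPS,CJ}.

For data analysis the question is different: if the graph or table at hand does have a regular partition with a moderate number $k$ of clusters, can we find one? Bolla, Winstein, You, Seidl, and Abdelkhalek~\cite{BWYSA} propose the singular value decomposition (SVD) followed by the weighted $k$-means algorithm. The supporting estimates~\cite{Bolla13,Bolla16} lose powers of $k$, and we shall see that this method can miss a regular partition completely. The results of~\cite{AS,Sinop} concern the spectral norm of the whole residual matrix, and passing from that to the individual cluster pairs again costs powers of $k$.

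The closest earlier results are the following two. Fischer, Matsliah, and Shapira~\cite{FMS} find an $\eps$-regular partition with at most $k$ clusters if an $\eps/2$-regular one with $k$ clusters exists. Fox, Lov\'asz, and Zhao~\cite{FLZ} do so deterministically, with an arbitrarily small loss in $\eps$. Both rest on an exhaustive search that takes time at least exponential in $k$.

We remove the exhaustive search, at the price of a fixed power of $\eps$ and a factor $\sqrt{\ln 2k}$. To our knowledge, this is the first algorithm for the problem that is polynomial in $k$ and does not lose a power of $k$ in the regularity. The difficulty is that refining too much destroys regularity, so one must never go much beyond a partition that one does not know. Our refinement is a discrete localization scheme in the sense of Chen and Eldan~\cite{CE}, and its progress is measured by mutual information, as in Tao's proof of the regularity lemma~\cite{Tao}. The new ingredient is a fourth moment inequality. It shows that the mistakes of the algorithm produce further mistakes only at a superlinear, and therefore small, rate.

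Section~\ref{pre} introduces the two measures of regularity and the tools. Section~\ref{main} contains the main theorem and its proof. Section~\ref{appl} treats Szemer\'edi partitions of simple graphs, and Section~\ref{sum} lists the conclusions. Three technical lemmas are proved in Appendix A, and the hardness result in Appendix B.

\section{Regular cuts: the worst pair versus all pairs}\label{pre}

Let $\C=(c_{ij})$ be an $m\times n$ \textit{table}: its entries are nonnegative and add up to 1, and its margins are positive. The volume of a set of rows or columns is the sum of its margins. For a row set $X$ and a column set $Y$, let $c(X,Y)$ be the sum of the entries in $X\times Y$, and let $\rho(X,Y)=c(X,Y)/(\Vol X\Vol Y)$ be their \textit{density}. For a partition $\PP$ into row-clusters $R_a$ and column-clusters $C_b$, and for $X\subset R_a$, $Y\subset C_b$, put
$$
 e_{ab}(X,Y)=|c(X,Y)-\rho(R_a,C_b)\Vol X\Vol Y| .
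$$
The \textit{multiway discrepancy}~\cite{Bolla16} and the \textit{irregularity}~\cite{LS,FL} of $\PP$ are
$$
 \md(\PP)=\max_{a,b}\max_{X,Y}\frac{e_{ab}(X,Y)}{\sqrt{\Vol X\Vol Y}},
 \qquad
 \irr(\PP)=\sum_{a,b}\max_{X,Y}e_{ab}(X,Y).
$$
The minimum of the former over $k$ row- and $k$ column-clusters is $\md_k(\C)$. Always $\irr(\PP)\le1$, and $\irr(\PP)\le k\md(\PP)$ by the Cauchy--Schwarz inequality.

The following example is modeled on the basic step of the construction in~\cite{Gowers}. Let $k\ge4$ be even. Index the columns by the vectors $\omega\in\{-1,1\}^k$ of sum zero, and take $k$ equally frequent types of rows, with entries proportional to $1+\omega_a$ in a row of type $a$. The normalized table has rank $k$, and all of its $k-1$ nontrivial singular values equal $(k-1)^{-1/2}$. So the one-cluster partition has irregularity at most $(k-1)^{-1/2}$. The spectral gap, however, suggests $k$ clusters, and the optimal $k$-means clusters of the row representatives are the $k$ types. Take any $k$ column-clusters, and let $m_{ab}$ be the mean of $\omega_a$ on $C_b$. The irregularity is $\frac12-\frac{M}{2k}$, where $M=\sum_{a,b}\Vol(C_b)m_{ab}^2$. The entropy of $\omega$ given its cluster lies between $\ln\binom{k}{k/2}-\ln k$ and $k\ln2-M/2$. Hence $M=O(\ln k)$, and the irregularity tends to $\frac12$.

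We treat tables and graphs together. Let $\mu$ be a positive probability vector on a finite set $V$, and let $\W=(w_{ij})$ be symmetric and nonnegative, with zero diagonal and $\W\1\le\mu$. Inequalities, products, and absolute values of vectors are meant coordinatewise, and sets are identified with their indicator vectors. For nonzero $x,y\ge0$ write $\Vol x=\sum_i\mu_ix_i$, $w(x,y)=x^T\W y$, $\rho(x,y)=w(x,y)/(\Vol x\Vol y)$, and
$$
 \irr(x,y)=\max_{0\le x'\le x,\ 0\le y'\le y}|w(x',y')-\rho(x,y)\Vol x'\Vol y'| .
$$
This is homogeneous of degree 1 in both arguments and at most $w(x,y)$. We set it to 0 if $x$ or $y$ vanishes. For sets $x,y$ the maximum is attained at subsets. The irregularity of a family $\X$ of nonnegative vectors is $\irr(\X)=\sum_{x,y\in\X}\irr(x,y)$, summed over ordered pairs. If $\sum_{x\in\X}x=\1$, then $\X$ is a \textit{fractional partition}, and its nonzero members are its \textit{parts}.

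For a matrix $\B$ let
$$
 \|\B\|_{x,y}=\max_{|h|\le x,\ |g|\le y}h^T\B g=\max_{|g|\le y}\sum_ix_i|(\B g)_i| .
$$
This is monotone, homogeneous, and subadditive in $x$ and in $y$. By Alon and Naor~\cite{AN}, a vector $g$ attaining at least $\kappa$ times the maximum can be found in polynomial time, where $\kappa>0$ is an absolute constant. For every real $\rho$,
\begin{equation}\label{equiv}
 \irr(x,y)\le2\|\W-\rho\mu\mu^T\|_{x,y},
 \qquad
 \|\W-\rho(x,y)\mu\mu^T\|_{x,y}\le4\irr(x,y).
\end{equation}
For the first inequality, bound $|\rho-\rho(x,y)|$ by taking $h=x$, $g=y$. For the second, split $h$ and $g$ into positive and negative parts.

We shall also use that the metric $k$-median problem with weighted points has a polynomial time constant factor approximation~\cite{CGTS}, and the next three lemmas. Running times count arithmetic operations, and the constants in $O(\cdot)$ are absolute.

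\begin{lemma}[thinning]\label{thin}
Let $\X$ be a finite family of nonzero nonnegative vectors in an $r$-dimensional space. In polynomial time one can sample $\lambda_x\ge0$ $(x\in\X)$ such that $\E\lambda_x=1$ for all $x$, while always $\sum_x\lambda_xx=\sum_xx$ and at most $r$ of the $\lambda_x$ are nonzero.
\end{lemma}

\begin{lemma}[stability]\label{stab}
Let $\X=(x^r)$ and $\tilde\X=(\tilde x^r)$ be families of nonnegative vectors with $\W\sum_rx^r\le\mu$ and $\W\sum_r\tilde x^r\le\mu$, for example fractional partitions. Then
$$
 |\irr(\X)-\irr(\tilde\X)|\le6\sum_r\Vol|x^r-\tilde x^r| .
$$
\end{lemma}

\begin{lemma}[rounding]\label{round}
Let $\X$ be a fractional partition with at most $K$ parts, all satisfying $\rho(x,x)\le1$. Obtain a partition $\PP$ by putting each $i\in V$, independently, into cluster $x$ with probability $x_i$. Then
$$
 \E\irr(\PP)\le32\irr(\X)+34\sqrt K\Big(\|\mu\|_2+\sum_j\big(\sum_iw_{ij}^2\big)^{1/2}\Big).
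$$
\end{lemma}

\section{Refining by small tilts: no more clusters than needed}\label{main}

Let $\beta(\C)$ be the sum of the Euclidean norms of all rows and all columns of $\C$. For the table of a simple graph with average degree $\bar d$, we have $\beta(\C)\le2/\sqrt{\bar d}$.

\begin{theorem}\label{thm}
Assume that the $m\times n$ table $\C$ has a partition with at most $k$ row- and at most $k$ column-clusters, whose irregularity is at most $\eps$ and whose densities $\rho(R_a,C_b)$ are at most $\rho_*$. There is a randomized algorithm which, given $\C,k,\eps,\rho_*$, runs in time polynomial in $m$, $n$, and $1/\eps$, and returns a partition $\PP$ with at most $k$ row- and at most $k$ column-clusters such that, with probability at least $1/2$,
$$
 \irr(\PP)=O\Big(\rho_*\big(\eps^{1/6}\sqrt{\ln 2k}+\sqrt k\,\beta(\C)\big)\Big).
$$
\end{theorem}

We first describe the refinement, for $\W$ and $\mu$ as in Section~\ref{pre}. For parts $x,y$ put
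$$
 \Delta(x,y)=\Big\|\W-\frac{\mu x^T\W}{\Vol x}\Big\|_{x,y}.
$$
Comparing both terms in the definition of $\irr(x,y)$ with $\frac{\Vol x'}{\Vol x}w(x,y')$ gives
\begin{equation}\label{oneside}
 \irr(x,y)\le\Delta(x,y)+\Delta(y,x).
\end{equation}
Let $\theta=\eps^{1/6}$. One \textit{round} changes a fractional partition $\X$ as follows.
\begin{enumerate}
\item For each ordered pair $x,y\in\X$ find $g^{xy}$, with $|g^{xy}|\le y$, that attains at least $\kappa\Delta(x,y)$. Put
$$
 F^{xy}_i=\frac{(\W g^{xy})_i}{\mu_i\Vol y},
$$
and let $f^{xy}_i$ be the point of $[-1,1]$ nearest to $F^{xy}_i$.
\item Replace each $x\in\X$ with the $2|\X|$ parts
$$
 \Vol(y)\,x\,\frac{\1\pm\theta f^{xy}}2,\qquad y\in\X,
$$
which add up to $x$.
\item Multiply the parts by the numbers of Lemma~\ref{thin}, so that at most $|V|$ of them remain.
\end{enumerate}
Let $J=\lceil\theta^{-4}/30000\rceil$. Starting from $\X_0$, let $\X_r$ be the result of $r$ rounds. The output is $\X_r$, where $r$ is chosen uniformly from $0,\dots,J-1$.

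\begin{proposition}\label{prop}
Let $0<\theta\le1/2$. Let $V_1,\dots,V_k$ be a partition of $V$ with irregularity at most $\eps=\theta^6$ and all densities at most 1, and let the parts of $\X_0$ be unions of its clusters. With probability at least $0.8$, the output $\X$ satisfies
\begin{equation}\label{concl}
 \irr(\X)=O(\theta\sqrt{\ln2k})
 \quad\text{and}\quad
 \sum_a\sum_{i,j\in V_a}\frac{\mu_i\mu_j}{\Vol V_a}\sum_{x\in\X}|x_i-x_j|\le2\theta .
\end{equation}
\end{proposition}

\begin{proof}
Call $V_1,\dots,V_k$ the hidden clusters. Write $\W=\bar\W+\N$, where
$$
 \bar w_{ij}=\rho(V_a,V_b)\mu_i\mu_j\le\mu_i\mu_j\qquad(i\in V_a,\ j\in V_b).
$$
For a vector $x$, obtain $\bar x$ by averaging it with respect to $\mu$ on each hidden cluster. In every fractional partition $\sum_x\bar x=\1$, so subadditivity and~\eqref{equiv} give
\begin{equation}\label{noise}
 \sum_{x,y}\|\N\|_{\bar x,\bar y}\le\sum_{a,b}\|\N\|_{V_a,V_b}\le4\eps .
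\end{equation}
In particular, $\|\N\|_{\1,\1}\le4\eps$.

\textit{The potential.}
Choose a pair $i,j$ in a common hidden cluster $V_a$ with probability $\pi_{ij}=\mu_i\mu_j/\Vol V_a$. Then choose $x\in\X$ with probability $(x_i+x_j)/2$. Put
$$
 z=\frac{x_i-x_j}{x_i+x_j},\qquad
 \Psi(\X)=\E z^4=\sum_x\sum_{i,j}\pi_{ij}\frac{x_i+x_j}2z^4 .
$$
The distribution of $z$ is symmetric, and $\Psi(\X_0)=0$. The second quantity in~\eqref{concl} equals $2\E|z|\le2\Psi^{1/4}$.

Let $x^+=(x-3\bar x)_+$ and $u=\sum_xx^+$, so that $0\le u\le\1$. We use Jensen's inequality, the identity $x_i-3x_j=(x_i+x_j)(2z-1)$, and the inequality $2z-1\le2z^4$ to get
\begin{equation}\label{excess}
 \Vol u\le\sum_x\sum_{i,j}\pi_{ij}(x_i-3x_j)_+=2\E(2z-1)_+\le4\E z_+^4=2\Psi .
\end{equation}
The matrix $|\N|$ of absolute values is entrywise at most $\W+\bar\W$, so $|\N|\1\le2\mu$. Also,
$$
 \|\N\|_{x,y}\le9\|\N\|_{\bar x,\bar y}+(x^+)^T|\N|y+x^T|\N|y^+ .
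$$
Therefore
\begin{equation}\label{total}
 \sum_{x,y}\|\N\|_{x,y}\le36\eps+8\Psi .
\end{equation}

For a given pair $x,y$ we omit the superscripts of $g,F,f$. The vector with coordinates $G_i=(\bar\W g)_i/(\mu_i\Vol y)$ is constant on the hidden clusters, and $|G|\le\1$. Hence
\begin{equation}\label{clip}
 |f_i-G_i|\le|F_i-G_i|=\frac{|(\N g)_i|}{\mu_i\Vol y}.
\end{equation}

\textit{The potential grows slowly.}
Fix $i,j,x,y$, and let
$$
 t=\theta\,\frac{x_if_i+x_jf_j}{x_i+x_j},\qquad |t|\le\frac12 .
$$
In Step 2 the two parts belonging to $x,y$ receive the fractions $\Vol(y)(1\pm t)/2$ of the probability of $x$. For them, $z$ becomes $z+\eta$, where
$$
 \eta=\pm\frac{\theta(1-z^2)(f_i-f_j)}{2(1\pm t)} .
$$
Under the probabilities $(1\pm t)/2$ the mean of $\eta$ is 0. Further, $|\eta|\le2\theta$ and $\eta^2\le2\theta^2(1-z^2)|f_i-f_j|$. Since $G_i=G_j$,
$$
\begin{aligned}
 (z+\eta)^4-z^4-4z^3\eta&\le8z^2\eta^2+3\eta^4\le12\eta^2(z^2+\theta^2)\\
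 &\le24\theta^2(1-z^2)(z^2+\theta^2)\big(|f_i-G_i|+|f_j-G_j|\big).
\end{aligned}
$$
Let $\Psi'$ be the potential after Step 2. By~\eqref{clip} and the symmetry between $i$ and $j$,
\begin{equation}\label{growth}
 \Psi'-\Psi\le48\theta^2\sum_{x,y}\|\N\|_{q^x,y},
\end{equation}
where
$$
 q^x_i=\sum_j\frac{\pi_{ij}}{\mu_i}\,\frac{x_i+x_j}2(1-z^2)(z^2+\theta^2).
$$
Here $\frac{x_i+x_j}2(1-z^2)=\frac{2x_ix_j}{x_i+x_j}\le2x_j$ and $z^2+\theta^2\le5/4$, so $q^x\le3\bar x$. Thus $q=\sum_xq^x$ satisfies
$$
 q\le3\cdot\1,\qquad \Vol q\le\E z^2+\theta^2\le\sqrt\Psi+\theta^2 .
$$
Now use $y\le3\bar y+y^+$ and $|\N|\le\N+2\bar\W$, together with~\eqref{noise} and~\eqref{excess}:
$$
\begin{aligned}
 \sum_{x,y}\|\N\|_{q^x,y}&\le9\sum_{x,y}\|\N\|_{\bar x,\bar y}+q^T|\N|u\\
 &\le36\eps+q^T\N u+2\Vol q\Vol u\\
 &\le48\eps+4\Psi(\sqrt\Psi+\theta^2).
\end{aligned}
$$
If $\Psi\le\theta^4$, this is at most $56\theta^6$, and~\eqref{growth} gives $\Psi'-\Psi\le2688\theta^8$. The contribution of each part to the potential is homogeneous of degree 1, so Step 3 does not change its expectation.

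Let $\tau$ be the first index with $\Psi(\X_\tau)>\theta^4$. It follows that
$$
 \E\Psi(\X_{\min\{\tau,J-1\}})\le2688(J-1)\theta^8\le\theta^4/10 .
$$
By Markov's inequality, with probability at least $0.9$ we have $\Psi(\X_r)\le\theta^4$ for all $r<J$. On this event the second statement of~\eqref{concl} holds.

\textit{Irregularity yields information.}
Choose $i$ according to $\mu$, and then a part $x$ with probability $x_i$. The mutual information between $x$ and the hidden cluster of $i$ is
$$
 I(\X)=\sum_x\sum_a\Vol(x\1_{V_a})\ln\frac{\Vol(x\1_{V_a})}{\Vol x\Vol V_a}\in[0,\ln k].
$$
By homogeneity, Step 3 does not change its expectation either.

Let $\E_x$ and $\Var_x$ refer to the distribution $\mu_ix_i/\Vol x$ on $V$. Let $\hat f$ be the conditional expectation of $f=f^{xy}$ under this distribution, given the hidden cluster. Step 2 appends to $x$ an independent label $y$, and then a sign, which is positive with probability $(1+\theta\hat f)/2$ given the hidden cluster. By the chain rule and Pinsker's inequality, $I$ increases by at least $\theta^2v(\X)/2$, where
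$$
 v(\X)=\sum_{x,y}\Vol x\Vol y\,\Var_x\hat f^{xy}.
$$
Summing over $J$ rounds, we get $\E v(\X)\le2\ln k/(J\theta^2)=O(\theta^2\ln2k)$ for the output $\X$. So $v(\X)=O(\theta^2\ln2k)$ with probability at least $0.9$.

It remains to bound the irregularity by $v$. As $G$ is constant on the hidden clusters, $\E_x|\hat f-G|\le\E_x|f-G|\le\E_x|F-G|$. Thus $\E_x|F-\hat f|\le2\E_x|F-G|$, and the choice of $g$ gives
$$
\begin{aligned}
 \kappa\Delta(x,y)&\le\Vol x\Vol y\;\E_x|F-\E_xF|\\
 &\le\Vol x\Vol y\Big(\sqrt{\Var_x\hat f}+4\E_x|F-G|\Big)\\
 &\le\Vol x\Vol y\sqrt{\Var_x\hat f}+4\|\N\|_{x,y}.
\end{aligned}
$$
By~\eqref{oneside}, \eqref{total}, and the Cauchy--Schwarz inequality,
$$
 \irr(\X)\le\frac2\kappa\Big(\sqrt{v(\X)}+144\eps+32\Psi(\X)\Big).
$$
On the intersection of the two events above this is $O(\theta\sqrt{\ln2k})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
The weighted mean of the densities is 1, so $\rho_*\ge1$. We may assume $\theta\le1/2$, since otherwise every partition satisfies the bound. Let $V$ consist of the rows and the columns, let $\mu$ be half of the margins, and let
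$$
 \W=\frac1{4\rho_*}\begin{pmatrix}0&\C\\ \C^T&0\end{pmatrix}.
$$
A partition of the table becomes a partition of $V$. Its row--column densities are divided by $\rho_*$, the other densities are 0, and its irregularity is divided by $2\rho_*$. Apply Proposition~\ref{prop} with at most $2k$ hidden clusters, where $\X_0$ has two parts, the rows and the columns. Every later part is supported on one of these two sides. Assume that~\eqref{concl} holds.

Consider the pseudometric $\sum_x|x_i-x_j|$ on $V$, with point weights $\mu_i$. If a center is drawn according to $\mu$ from each hidden cluster, the expected $k$-median cost of the two sides together is at most $2\theta$, by~\eqref{concl}. Run the algorithm of~\cite{CGTS} on each side. It assigns to every $i$ one of at most $k$ centers $j(i)$ on the same side, at total cost $O(\theta)$. Put $\tilde x_i=x_{j(i)}$. The vectors $\tilde x$ form a fractional partition $\tilde\X$, and $\sum_x\Vol|x-\tilde x|=O(\theta)$. By Lemma~\ref{stab},
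$$
 \irr(\tilde\X)=O(\theta\sqrt{\ln2k}).
$$

The row parts of $\tilde\X$ are constant on the cells of the centers, so they lie in a space of dimension at most $k$. The same holds for the column parts. Apply Lemma~\ref{thin} to the two sides independently. At most $k$ parts remain on each side. Only pairs of a row part and a column part contribute to the irregularity, so its expectation is unchanged.

Finally, round by Lemma~\ref{round}, in which now $\rho(x,x)=0$. By the triangle inequality $\|\mu\|_2\le\beta(\C)$, so the rounding term is $O(\sqrt k\,\beta(\C))$. Markov's inequality and multiplication by $2\rho_*$ finish the proof.
\end{proof}

The worst pair behaves differently. The next theorem is proved in Appendix B.

\begin{theorem}\label{hard}
For every fixed $\gamma>0$, it is NP-hard to approximate $\md_k(\C)$ within the factor $2^{(\ln k)^{1-\gamma}}$, or to find a partition whose discrepancy is within this factor of $\md_k(\C)$. Here $k$ is part of the input, and all densities of $\C$ may be assumed to lie in $[\frac12,\frac32]$.
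\end{theorem}

We add a few remarks.
\begin{itemize}
\item
If the optimal partition for $\md_k(\C)$ has bounded densities, then Theorem~\ref{thm} applies with $\eps=k\md_k(\C)$. Its first error term is small as soon as $k\md_k(\C)$ is small compared to $(\ln2k)^{-3}$.
\item
Only $\W\1\le\mu$ was used about the weights. So the theorem also holds for any matrix with entries in $[0,1]$, when it is divided by $mn$ and volumes are replaced by relative cardinalities. Then $\rho_*=1$ holds automatically, and the rounding term is $O(\sqrt{k/\min\{m,n\}})$.
\item
The refinement does not use $k$. The guarantee~\eqref{concl} holds for each partition with bounded densities and irregularity at most $\eps$, and $k$ enters only in the $k$-median step.
\item
Unless P${}={}$NP, Theorem~\ref{hard} excludes any polynomial time computable quantity, spectral or not, that determines $\md_k$ up to a power of $\ln k$.
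\end{itemize}

\section{Applications}\label{appl}

Let $\A=(a_{ij})$ be the adjacency matrix of a simple graph on $n$ vertices, and take $\mu_i=1/n$, $\W=\A/n^2$. All densities are at most 1. We now want a single partition of the vertices that is \textit{equitable}, meaning that the cluster sizes differ by at most 1. If such a partition is $\eps$-regular in Szemer\'edi's sense, with the diagonal pairs counted, then its irregularity is $O(\eps)$. Conversely, a pair that is not $\delta$-regular contributes at least $\delta^3\Vol V_a\Vol V_b$, so irregularity $\eps$ implies $O(\eps^{1/4})$-regularity.

\begin{theorem}\label{graph}
Assume that a simple graph on $n$ vertices has a partition with at most $k$ clusters and irregularity at most $\eps$. Given $k$, $\eps$, and any $K$ with $k\le K\le n$, a randomized algorithm finds an equitable partition with $K$ clusters whose irregularity is, with probability at least $1/2$,
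$$
 O\big(\delta+\sqrt{k/K}+\sqrt{K/n}\big),
$$
where
\begin{itemize}
\item[(a)] $\delta=\eps^{1/6}\sqrt{\ln2k}$, in time $(n/\eps)^{O(1)}$;
\item[(b)] $\delta=\eps^{1/7}$, in time $\eps^{-O(1)}\exp((\ln2n)^{O(1)})$.
\end{itemize}
\end{theorem}

For $\delta\le1$, irregularity $O(\delta)$ is thus reached with $\lceil k/\delta^2\rceil$ clusters if $n\ge k/\delta^4$. For smaller $n$, the singletons give fewer than $k/\delta^4$ clusters and irregularity 0.

\begin{proof}
We may assume $\eps\le2^{-6}$. Call $\sum_x\|x\|_\infty$ the \textit{width} of a fractional partition. We first show that it suffices to find one of width at most $k$ and irregularity $O(\delta)$.

Given such an $\X$, draw $K$ parts independently, taking $x$ with probability $\Vol x$. Scale each to volume $1/K$, and call the results $y^1,\dots,y^K$. Their sum $\sigma$ satisfies $\E\sigma=\1$ and
$$
 \sum_i\mu_i\Var\sigma_i\le\frac1K\sum_x\frac{\Vol(x^2)}{\Vol x}\le\frac kK .
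$$
The expected irregularity of the family $(y^r)$ is at most $\irr(\X)+1/K$, where $1/K$ accounts for the diagonal pairs. As $\Vol\sigma=1$, we have $\W\sigma\le\mu$.

Replace $y^r_i$ with $y^r_i/\sigma_i$, or with $1/K$ if $\sigma_i=0$. This gives a fractional partition. The total change is $\Vol|\sigma-\1|$, of expectation at most $\sqrt{k/K}$, so Lemma~\ref{stab} applies. Next round by Lemma~\ref{round}, whose error term is $O(\sqrt{K/n})$. Rounding changes the $K$ volumes by at most $\sqrt{K/n}$ in total, in expectation. Hence the partition becomes equitable after moving an expected $O(\sqrt{k/K}+\sqrt{K/n})$ fraction of the vertices. Lemma~\ref{stab} and Markov's inequality give the stated bound.

(a) Apply Proposition~\ref{prop} with $\X_0=\{\1\}$, followed by the $k$-median step in the proof of Theorem~\ref{thm}. The parts of $\tilde\X$ are constant on at most $k$ cells, so its width is at most $k$.

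(b) If $\ln2k\le\eps^{-1/21}$, then (a) suffices. Otherwise $1/\eps<(\ln2n)^{21}$. It is then enough to reach width $k$ and irregularity $O(\eps^{1/4})$ in time $n^{O(\ell^2)}$, where $\ell=O(\eps^{-2}\ln2n)$. We enumerate samples of logarithmic size, as is done for games in~\cite{LMM}.

For a probability vector $\nu$ and $c\in[0,1]^V$, let $\B=\A-\1c^T=(b_{ij})$ and
$$
 \Gamma(\nu,c)_{jj'}=\Big(\sum_i\nu_ib_{ij}b_{ij'}\Big)^2 .
$$
This matrix has entries in $[0,1]$, and it is positive semidefinite by the Schur product theorem. For every probability vector $\nu'$ we have the usual four-cycle inequalities
\begin{equation}\label{c4}
 \|\B\|_{\nu,\nu'}^4\le\nu'^T\Gamma(\nu,c)\nu'\le\|\B\|_{\nu,\nu'} .
\end{equation}
Indeed, the middle term is the mean of $b_{ij}b_{ij'}b_{i'j}b_{i'j'}$. The first inequality is Cauchy--Schwarz applied twice, and the second follows by fixing $i',j'$. With $\nu_x=\mu x/\Vol x$, we also have for every $c$
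\begin{equation}\label{center}
 \frac{\Delta(x,y)}{\Vol x\Vol y}=\|\A-\1(\A\nu_x)^T\|_{\nu_x,\nu_y}\le2\|\A-\1c^T\|_{\nu_x,\nu_y}.
\end{equation}

Let $\nu_a$ be uniform on the hidden cluster $V_a$, and let $p_a=\Vol V_a$. Put $\Phi^*=\sum_ap_a\Gamma(\nu_a,\A\nu_a)$. By~\eqref{c4}, by~\eqref{center} with $c=\rho(V_a,V_b)\1$, and by~\eqref{equiv},
$$
 \sum_bp_b\,\nu_b^T\Phi^*\nu_b\le\sum_{a,b}\Delta(V_a,V_b)\le8\eps .
$$
Let $\mathcal E$ be the set of empirical distributions of $\ell$ vertices. By Hoeffding's inequality and a union bound, for each $a$ there is $\hat\nu_a\in\mathcal E$ under which the means over $i$ of all $a_{ij}$ and $a_{ij}a_{ij'}$ are within $\eps/100$ of those under $\nu_a$. Then both $\Gamma(\hat\nu_a,\A\hat\nu_a)$ and $\Gamma(\nu_a,\A\hat\nu_a)$ are entrywise within $\eps/2$ of $\Gamma(\nu_a,\A\nu_a)$. Sampling $\ell$ indices according to $(p_a)$ shows that some average $\Phi$ of $\ell$ matrices $\Gamma(\hat\nu,\A\hat\nu)$, $\hat\nu\in\mathcal E$, is entrywise within $\eps$ of $\Phi^*$.

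Try all of the at most $n^{\ell^2}$ such averages $\Phi$. For each, seek a fractional partition of width at most $k$ that has $k$ possibly zero members $x$ for every $\hat\nu\in\mathcal E$, labeled with $c_x=\A\hat\nu$, such that
$$
 \sum_x\Vol(x)\Gamma(\nu_x,c_x)_{jj'}\le\Phi_{jj'}+2\eps\quad(j,j'\in V),
 \qquad
 \sum_x\Vol(x)\,\nu_x^T\Phi\nu_x\le9\eps .
$$
For the right $\Phi$, the hidden partition is a solution. Every summand is a positive semidefinite quadratic form in $x$ divided by $\Vol x$. It is therefore convex and Lipschitz for $x\ge0$. So a solution violating these inequalities by at most $\eps$ can be found in time $n^{O(\ell)}$. For any such solution $\X$ and any $\Phi$,
$$
 \sum_{x,y}\Vol x\Vol y\;\nu_y^T\Gamma(\nu_x,c_x)\nu_y\le13\eps .
$$
By~\eqref{oneside}, \eqref{center}, \eqref{c4}, and Jensen's inequality, $\irr(\X)\le4(13\eps)^{1/4}$.
\end{proof}

\section{Summary}\label{sum}

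We asked whether a regular partition with a moderate number of clusters can be found whenever one exists.
\begin{itemize}
\item
For the total irregularity the answer is yes, in polynomial time, provided $\eps$ is small compared to $(\ln2k)^{-3}$. This covers rectangular arrays and sparse or directed graphs with bounded cluster densities and a small rounding term, and the number of clusters does not increase.
\item
For simple graphs, a small Szemer\'edi partition can be found in quasi-polynomial time for all $k$ and $\eps$, with a polynomial loss in $\eps$.
\item
For the discrepancy of the worst pair with exactly $k$ clusters, the answer is no, unless P${}={}$NP.
\end{itemize}
We have not optimized the constants or the exponents. It remains open whether the factor $\sqrt{\ln2k}$ can be avoided in polynomial time.

\section*{Appendix A}

\begin{proof}[Proof of Lemma~\ref{thin}]
This is the randomized form of Carath\'eodory's argument. Start with all $\lambda_x=1$. While more than $r$ of them are positive, take a nontrivial relation $\sum_x\alpha_xx=0$ among the corresponding vectors. The vectors are nonnegative and nonzero, so the $\alpha_x$ have both signs. Hence $\lambda+t\alpha\ge0$ holds exactly on an interval $[-t_1,t_2]$ with $t_1,t_2>0$. Move to $t=t_2$ with probability $t_1/(t_1+t_2)$, and to $t=-t_1$ otherwise. The step has mean zero, keeps $\sum_x\lambda_xx$, and makes another coefficient vanish.
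\end{proof}

\begin{proof}[Proof of Lemma~\ref{stab}]
Let $x,\tilde x,y$ be nonzero. For $0\le h\le\1$ put $\lambda=\Vol(hx)/\Vol x$, and define $\tilde\lambda$ likewise. Then
$$
 |\lambda-\tilde\lambda|=\frac{|\Vol((h-\tilde\lambda\1)(x-\tilde x))|}{\Vol x}\le\frac{\Vol|x-\tilde x|}{\Vol x}.
$$
The number $\irr(x,y)$ is the maximum of $|w(hx,y')-\lambda\frac{\Vol y'}{\Vol y}w(x,y)|$ over $h$ and $0\le y'\le y$. Therefore
$$
 |\irr(x,y)-\irr(\tilde x,y)|\le2w(|x-\tilde x|,y)+\frac{\Vol|x-\tilde x|}{\Vol x}w(x,y).
$$
Summed over $y$ in either family, this is at most $3\Vol|x-\tilde x|$. The last bound also holds if $x$ or $\tilde x$ is zero, because $\irr\le w$. Now change the first arguments of all pairs, and then the second ones.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{round}]
We follow the method of Rudelson and Vershynin~\cite{RV}. Fix parts $x,y$, and let $\B=\W-\rho(x,y)\mu\mu^T=(b_{ij})$. Let $\xi^x$ be the indicator of the random cluster $x$, and let $\zeta_i$ be independent random signs. For a fixed $t\ge0$, symmetrization and the contraction principle~\cite[Chapter 4]{LT} give
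$$
\begin{aligned}
 \E\|\B\|_{\xi^x,t}-\|\B\|_{x,t}
 &\le2\,\E\max_{|g|\le t}\sum_i\zeta_i\xi^x_i|(\B g)_i|
 \le2\,\E\max_{|g|\le t}\sum_i\zeta_i\xi^x_i(\B g)_i\\
 &\le2\sum_jt_j\Big(\sum_ix_ib_{ij}^2\Big)^{1/2}.
\end{aligned}
$$
Write $\gamma(x,y)=\sum_jy_j(\sum_ix_ib_{ij}^2)^{1/2}$, and let $\tilde\xi$ be an independent copy of $\xi$. Using the last estimate on both sides, we obtain
$$
 \E\|\B\|_{\xi^x,\tilde\xi^y}\le4\irr(x,y)+2\gamma(x,y)+2\gamma(y,x).
$$
Since $\sum_y\rho(x,y)\Vol y\le1$, the triangle and Cauchy--Schwarz inequalities give
$$
 \sum_{x,y}\gamma(x,y)\le\sum_x\sum_j\Big(\sum_ix_iw_{ij}^2\Big)^{1/2}+\sum_x\Big(\sum_ix_i\mu_i^2\Big)^{1/2}\le\sqrt K\,\beta_0,
$$
where $\beta_0$ is the expression in parentheses in the lemma.

It remains to decouple. For a uniformly random subset $U\subset V$,
$$
 h^T\B g=\sum_ih_ib_{ii}g_i+4\,\E_U\,(h\1_U)^T\B(g\1_{V\setminus U}).
$$
If $|h|\le\xi^x$ and $|g|\le\xi^y$, the first sum is zero for $x\ne y$, and at most $\sum_i\xi^x_i\mu_i^2$ for $x=y$. The roundings on $U$ and $V\setminus U$ are independent, so the expected maximum of the second term is at most $4\E\|\B\|_{\xi^x,\tilde\xi^y}$. By~\eqref{equiv},
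$$
 \E\irr(\PP)\le2\|\mu\|_2^2+8\big(4\irr(\X)+4\sqrt K\beta_0\big)\le32\irr(\X)+34\sqrt K\beta_0 .
$$
\end{proof}

\section*{Appendix B}

Here we prove Theorem~\ref{hard}. Consider a monotone formula of length $L$ that is a conjunction of clauses, each clause being a disjunction of terms, and each term a conjunction of variables. Let $s$ be the least number of true variables in a satisfying assignment. Dinur and Safra~\cite{DS} proved that, for every $\gamma>0$, it is NP-hard to approximate $s$ within $2^{(\ln L)^{1-\gamma}}$.

Number the variables $1,\dots,L$, adding unused ones if necessary, and number the clauses $1,\dots,r$. We may assume that the terms of a clause are distinct nonempty sets of variables. Let $k=4L$ and $H=5L$. We build a matrix $(a_{ij})$ with row weights $p_i$ and column weights $q_j$.

Each variable has a \textit{bundle} of $k$ columns, and there is one more column $*$. All these have weight 1. The rows are as follows.
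\begin{itemize}
\item Clause $e$ has a row of weight 1, with entry $eH$ in column $*$ and 0 on the bundles.
\item Each term $T$ of clause $e$ has a row of weight $H^2$, with entry $eH$ in column $*$, entry 1 on the bundles of its variables, and 0 on the other bundles.
\item Padding row number $t$ has weight 1, entry $(r+t)H$ in column $*$, and entry $vH$ on bundle $v$. We take as many of these as make the number of term and padding rows $k-1$. There is at least one.
\end{itemize}
Add a column $0$ of weight $(kL)^2$ that makes all weighted row sums zero. Then add a row $0$ of weight 1 that makes all weighted column sums zero. Its own weighted sum is zero, and its entry in column $*$ is negative. The columns of a bundle are still identical.

Let $c_{ij}$ be proportional to $p_iq_j(1+a_{ij}/(2\max|a|))$. The margins of this table are proportional to the weights, and all its densities lie in $[\frac12,\frac32]$. Up to a known factor that does not depend on the partition, the multiway discrepancy equals
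$$
 \alpha=\max_{X,Y}\frac{\big|\sum_{i\in X,j\in Y}p_iq_j(a_{ij}-\bar a)\big|}{\sqrt{p(X)q(Y)}},
$$
where $X\times Y$ lies in a block of the partition and $\bar a$ is the weighted mean of that block. We claim that
\begin{equation}\label{sandwich}
 \tfrac12\sqrt s\le\min\alpha\le2\sqrt s .
\end{equation}

For the upper bound, take a satisfying assignment with $s$ true variables. Join each clause row to the row of one of its true terms, and leave the other rows alone. This gives $k$ row-clusters. Let the columns $*$ and $0$ be singletons. Cut the bundle of each true variable into $\lceil L/s\rceil$ pieces of at most $4s$ columns, and keep the other bundles whole. This gives at most $2L+2\le k$ column-clusters, and we cut the bundles further to get exactly $k$.

A nonconstant block consists of a clause row and a term row $T$, together with either a piece of a true bundle or column $0$. By the Cauchy--Schwarz inequality, its contribution to $\alpha^2$ is at most $\min_t\sum p_iq_j(a_{ij}-t)^2$. Choosing for $t$ the entry of the term row, we get at most $4s$ in the first case and $(k|T|)^2/(kL)^2\le1$ in the second.

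For the lower bound, take any partition with $k$ clusters on each side. Since $s\le L$, we may assume $\alpha\le2\sqrt L<H/2$. Taking single rows and columns for $X$ and $Y$ shows that two entries of a block differ by less than $H$, and by less than 1 if both lie in term rows. Hence the term rows, the padding rows, and row $0$ lie in $k$ different clusters. Each clause row $e$ must share a cluster with one of them, and column $*$ forces this to be a term $T(e)$ of the same clause. Moreover, a padding row shows that no column-cluster meets two bundles.

Let $v\in T(e)$, and let $Y$ be the intersection of bundle $v$ with a column-cluster that meets it. The rows $e$ and $T(e)$ give $|\bar a|\sqrt{|Y|}\le\alpha$ and $|1-\bar a|\sqrt{|Y|}\le\alpha$. So $|Y|\le4\alpha^2$, and the bundle meets at least $k/(4\alpha^2)$ clusters. Consequently $\bigcup_eT(e)$ has at most $4\alpha^2$ elements. Making these variables true satisfies the formula, which proves~\eqref{sandwich}.

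An approximation of $\md_k(\C)$ within a factor $\Lambda$ thus approximates $s$ within $16\Lambda^2$. By the last paragraph, so does a partition whose discrepancy is within the factor $\Lambda$. As $k=4L$, the theorem follows from~\cite{DS}, applied with $\gamma/2$. \qed

\end{document}
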